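# Privacy in Index Coding under Collusion: Masked $k$-Limited-Access Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-limited-access scheme re-encodes a binary linear index code of length $T$ so that each client opens at most $k$ transmissions. The coding rows that a client opens still carry information about the others, and clients can pool them. We ask how many transmissions are needed if any $c$ clients together may learn at most $\ell$ dimensions of the code beyond those they decode. We allow random masks on the rows and show that the answer is governed by $\kappa=k(\ell+1)/(c+\ell)$. For fixed $c,\ell$ and $k\le T$, the shortest universal scheme has length $O(k2^{T/\kappa})$ and $\Omega(k2^{T/\lceil\kappa\rceil})$. These bounds match when $\kappa$ is an integer or $k\ge\sqrt T$. We then consider linear schemes fitted to $n$ given decoding vectors, with $\ell=0$. For fixed $c\ge2$ and a fixed multiple $k$ of $c$, almost every instance has optimal length $\min\{n,(2^Tn^{c-1})^{1/k}\}$, up to a factor polynomial in $T$. For $c=2$ and $\ell=0$, we also settle odd $k$ in both settings, to the same accuracy.

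## I. Introduction

Index coding [2] saves bandwidth by mixing the requests of many clients into a few broadcast transmissions. The coding matrix depends on these requests, so a client who sees it learns about the other clients. Karmoose, Song, Cardone and Fragouli [1] proposed *$k$-limited-access schemes* as a remedy: the $T$ rows of the matrix are replaced by a longer list, of which each client is shown at most $k$. They proved that $\Theta(k2^{T/k})$ rows are necessary and sufficient to serve every possible client. They also bounded the leakage to one curious client by a quantity linear in $k$.

This leaves open whether the leakage must grow with $k$, and what happens when clients compare their rows. Consider an example with $T$ even. Split the coding matrix into halves $\mathbf A_1,\mathbf A_2$, so that each client needs a vector $\mathbf x\mathbf A_1+\mathbf y\mathbf A_2$. For $k=2$, the scheme of [1] lists the vectors $\mathbf x\mathbf A_1$ and $\mathbf y\mathbf A_2$, and a client learns both summands. If the server adds the same uniformly random vector $\mathbf r$ to every row, she learns only their sum. Two clients, however, can cancel $\mathbf r$ and obtain $(\mathbf x+\mathbf x')\mathbf A_1$. We will see that with $k=2$, protection against pairs costs $\Omega(2^T)$ rows. With $k=3$, the three lists

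$$\mathbf x(\mathbf A_1+\mathbf R_0)+\mathbf r_1,\qquad \mathbf y(\mathbf A_2+\mathbf R_0)+\mathbf r_2,\qquad (\mathbf x+\mathbf y)\mathbf R_0+\mathbf r_1+\mathbf r_2, \tag{1}$$

with $\mathbf R_0,\mathbf r_1,\mathbf r_2$ uniformly random, give this protection with only $3\cdot2^{T/2}$ rows.

We therefore ask: *how long must a $k$-limited-access scheme be if any $c$ clients may learn at most $\ell$ dimensions of the code beyond their own?* To our knowledge, this question has not been studied. Our contributions are as follows.

- We introduce masked schemes. For universal schemes, we show that the requirement above limits the maximal leakage to a coalition, given its own coding vectors, to $\ell m$ bits, where $m$ is the number of messages. For one client, zero leakage is achievable within the bound $k2^{\lceil T/k\rceil}$ of [1].
- We bound the length of universal schemes for all $c$, $\ell$ and $k\le T$. Up to rounding, collusion replaces $k$ in the exponent by $\kappa=k(\ell+1)/(c+\ell)$. For fixed $c$ and $\ell$, the bounds have the same order if $\kappa$ is an integer, if $k\ge\sqrt T$, or if $(c,\ell)=(2,0)$.
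- We study linear schemes fitted to $n$ decoding vectors, for $\ell=0$ and fixed $k\ge c\ge2$. When $c$ divides $k$ or $c=2$, we determine the optimal length for almost all instances, for every $n$, up to a factor polynomial in $T$.

Section II sets up the problem and Section III relates it to maximal leakage. Sections IV and V treat universal and fitted schemes. Section VI reviews earlier work and Section VII concludes. The converses are proved in the appendices.

## II. Notation and Problem Formulation

**Notation.** Vectors are rows over $\mathbb F_2$, and $[n]=\{1,\dots,n\}$. The span of a set $\mathcal K$ is $\langle\mathcal K\rangle$. Logarithms, entropies and divergences are in base 2. We always assume $1\le k\le T$.

**Index Coding.** A server holds $m$ messages, the rows of a matrix $\mathbf B$. As in [1], we start from a given linear index code. Client $i\in[n]$ can recover her request from her side information and one combination $\mathbf g_i\mathbf B$. The vectors $\mathbf g_i$ are distinct and nonzero, and they form a matrix $\mathbf G$ of rank $T$. The rows of the coding matrix $\mathbf A\in\mathbb F_2^{T\times m}$ are a basis of the row space of $\mathbf G$, so $\mathbf g_i=\mathbf d_i\mathbf A$ for a unique *decoding vector* $\mathbf d_i$.

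We identify clients with their decoding vectors. An *instance* is thus a set $\mathcal D$ of $n$ nonzero vectors that spans $\mathbb F_2^T$.

**Problem Formulation.** The next two definitions apply to any $\mathcal D\subseteq\mathbb F_2^T\setminus\{\mathbf 0\}$.

**Definition II.1.** A *masked $k$-limited-access scheme* of length $s$ for $\mathcal D$ consists of binary matrices $\mathbf P,\mathbf Q$ with $s$ rows and, for each $\mathbf d\in\mathcal D$, a vector $\mathbf w_{\mathbf d}\in\mathbb F_2^s$ of weight at most $k$ such that
$$\mathbf w_{\mathbf d}\mathbf P=\mathbf d,\qquad \mathbf w_{\mathbf d}\mathbf Q=\mathbf 0 .$$
The scheme is *universal* if $\mathcal D=\mathbb F_2^T\setminus\{\mathbf 0\}$.

The server draws a uniformly random secret matrix $\mathbf R$ and uses the coding matrix
$$\mathbf A_k=\mathbf P\mathbf A+\mathbf Q\mathbf R .$$
Client $\mathbf d$ *opens* the rows in the support of $\mathbf w_{\mathbf d}$, and their sum is $\mathbf d\mathbf A$. The schemes of [1] are those with $\mathbf Q=\mathbf 0$.

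A coalition $\mathcal K\subseteq\mathcal D$ can compute $\mathbf v\mathbf A$ for every $\mathbf v$ in its *exposed space*
$$E(\mathcal K)=\{\mathbf w\mathbf P:\ \mathbf w\mathbf Q=\mathbf 0,\ \mathbf w\text{ is supported on rows opened by members of }\mathcal K\}.$$
This space always contains $\langle\mathcal K\rangle$.

**Definition II.2.** A scheme is *$(c,\ell)$-private* if $\dim E(\mathcal K)\le\dim\langle\mathcal K\rangle+\ell$ whenever $|\mathcal K|\le c$. The least length of such a scheme for $\mathcal D$ is $T_k^{c,\ell}(\mathcal D)$.

Masks are essential here. If $\mathbf Q=\mathbf 0$, then $(1,0)$-privacy forces every $\mathbf d\in\mathcal D$ to be a row of $\mathbf P$, so $s\ge n$.

**Transmission Protocol.** The server broadcasts $\mathbf A_k\mathbf B$. As in [1], only the opened rows count toward a client's knowledge of the code. One may think of each packet as locked under its own key. Withholding the coefficients of an opened packet need not hide them: if $\mathbf B$ is a public library of full row rank, the payload $\mathbf a\mathbf B$ determines $\mathbf a$.

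## III. Privacy Level of Masked Schemes

We first check that the exposed space accounts for everything a coalition learns. The maximal leakage [3] is
$$\mathcal L(X\to Y)=\log\sum_y\max_{x:\,p(x)>0}p(y\mid x).$$
It obeys the data processing inequality, and it vanishes exactly when $X$ and $Y$ are independent.

Fix a universal scheme. Let $\mathbf G$ have any distribution on matrices of rank $T$, and let the server choose $\mathbf A$ uniformly among the ordered bases of the row space. The *view* $V$ of a set of clients consists of their decoding vectors and the rows of $\mathbf A_k$ that they open.

**Proposition III.1.** Suppose that the universal scheme is $(c,\ell)$-private. Fix at most $c$ clients and condition on their vectors $\mathbf g_i$. Then $\mathcal L(\mathbf G\to V)\le\ell m$. In particular, if $\ell=0$, then $V$ is conditionally independent of $\mathbf G$.

**Proof:** Let $K$ be the tuple of their decoding vectors and $\mathcal K$ the corresponding set. Given $\mathbf G$, the tuple $K$ is uniform among the tuples that satisfy exactly the same linear relations as the given $\mathbf g_i$. Hence $K$ is independent of $\mathbf G$.

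Let $\mathbf P',\mathbf Q'$ consist of the opened rows of $\mathbf P,\mathbf Q$. Given $\mathbf G$ and $\mathbf A$, the matrix $\mathbf P'\mathbf A+\mathbf Q'\mathbf R$ is uniform on
$$\{\mathbf Z:\ \mathbf w\mathbf Z=\mathbf w\mathbf P'\mathbf A\text{ whenever }\mathbf w\mathbf Q'=\mathbf 0\}.$$
This set is determined by $K$ and the map $\mathbf v\mapsto\mathbf v\mathbf A$ on $E(\mathcal K)$. The map is known on $\langle\mathcal K\rangle$, so a further string $W$ of $\ell m$ bits specifies it. Thus $\mathbf G-(K,W)-V$ is a Markov chain, and
$$2^{\mathcal L(\mathbf G\to V)}\le\sum_{K,W}p(K)\max_{\mathbf G}p(W\mid K,\mathbf G)\le2^{\ell m}.\qquad\blacksquare$$

If the messages are independent of $(\mathbf G,\mathbf A,\mathbf R)$, the bound persists when the coalition knows all of $\mathbf B$. For comparison, the single-client bound of [1] is $O(|\mathcal S_i|+mk)$, where $\mathcal S_i$ is the client's side information set. Its first term pays for $\mathbf g_i$ itself. Masking removes the second.

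## IV. Construction of Universal Private Schemes

Our first main result bounds the length for all parameters.

**Theorem IV.1.** Let $c\ge1$ and $\ell\ge0$, and put
$$\kappa=\frac{k(\ell+1)}{c+\ell},\qquad t=\lceil\kappa\rceil .$$
Every instance $\mathcal D$ with $n$ clients satisfies
$$T_k^{c,\ell}(\mathcal D)\ge\frac{t}{2e}\left(\frac{n}{2^{c+\ell}}\right)^{1/t}. \tag{2}$$
There are universal $(c,\ell)$-private schemes whose length $s$ satisfies
$$s\le k\,2^{c+\lceil T/\kappa\rceil}\qquad\text{for all }c,\ell, \tag{3}$$
$$s\le k\,2^{\lceil T/k\rceil}\qquad\text{for }(c,\ell)=(1,0), \tag{4}$$
$$s\le 2k\max\{k,\,2^{T/\lceil k/2\rceil}\}\qquad\text{for }(c,\ell)=(2,0). \tag{5}$$

**Proof:** Appendix A proves (2). Section IV-A gives the constructions. $\blacksquare$

With $\ell=0$ and $k\le c$, the bound (2) is linear in $n$. At the other end, $k=T$ gives zero leakage with $4^cT$ transmissions. A small allowance of leakage helps considerably: the exponent $T/\kappa$ equals $cT/k$ for $\ell=0$, but it is below $2T/k$ for $\ell=c-1$.

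**Corollary IV.2.** The least length of a universal $(c,\ell)$-private scheme is $\Theta(k2^{T/\lceil\kappa\rceil})$, with constants depending only on $c$ and $\ell$, in each of the following cases:

- $\kappa$ is an integer;
- $k\ge\sqrt T$;
- $(c,\ell)=(2,0)$.

**Proof:** We have $t\ge\kappa\ge k/c$, so (2) with $n=2^T-1$ gives the lower bound. In the first case, (3) matches it. It also does in the second, because $T/\kappa-T/t\le T/\kappa^2\le c^2$. In the third case we may assume $k<\sqrt T$. Then $k\le2^{T/k}\le2^{T/t}$, and (5) applies. $\blacksquare$

### A. Proof of Theorem IV.1, Equations (3)–(5)

All three schemes encode a decoding vector into $k$ symbols and use each symbol as an address in a table. The masks come from the parity checks of the encoding.

Let $\mathbf C_1,\dots,\mathbf C_k\in\mathbb F_2^{T\times b}$. For a subspace $U\subseteq\mathbb F_2^T$, define
$$\overline U=\{\mathbf v:\ \mathbf v\mathbf C_j\in U\mathbf C_j\text{ for all }j\in[k]\}.$$
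This is a subspace containing $U$. For a nonempty coalition $\mathcal K$, let $U_{\mathcal K}$ be the span of the differences of its members. Its dimension is at most $|\mathcal K|-1$.

**Lemma IV.3.** If $\mathbf C=[\mathbf C_1\cdots\mathbf C_k]$ has rank $T$, there is a universal scheme of length $k2^b$ in which every nonempty coalition satisfies
$$\dim E(\mathcal K)-\dim\langle\mathcal K\rangle\le\dim\overline{U_{\mathcal K}}-\dim U_{\mathcal K}.$$

**Proof:** Choose $\mathbf N$ with $\mathbf C\mathbf N=\mathbf I_T$. Choose $\mathbf H$ so that $\mathbf y\mathbf H=\mathbf 0$ exactly when $\mathbf y$ is in the row space of $\mathbf C$. Split these matrices into groups $\mathbf N_j,\mathbf H_j$ of $b$ rows. Let $\mathbf o_1,\dots,\mathbf o_k\in\mathbb F_2^{k-1}$ be vectors whose only nontrivial linear relation is $\sum_j\mathbf o_j=\mathbf 0$.

The rows of the scheme are indexed by $(j,\mathbf y)\in[k]\times\mathbb F_2^b$, with
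$$\mathbf P_{(j,\mathbf y)}=\mathbf y\mathbf N_j,\qquad\mathbf Q_{(j,\mathbf y)}=[\,\mathbf y\mathbf H_j\ \ \mathbf o_j\,].$$
Client $\mathbf d$ opens the rows $(j,\mathbf d\mathbf C_j)$, $j\in[k]$. They sum to $\mathbf d\mathbf C\mathbf N=\mathbf d$ in $\mathbf P$ and to $\mathbf 0$ in $\mathbf Q$.

Now let $\mathbf w$ be supported on rows opened by $\mathcal K$, with $\mathbf w\mathbf Q=\mathbf 0$. In table $j$, let $\varepsilon_j$ be the parity of the number of rows that $\mathbf w$ selects, and let $\mathbf y_j$ be the sum of their addresses. The condition $\mathbf w\mathbf Q=\mathbf 0$ says that all $\varepsilon_j$ have a common value $\varepsilon$, and that $(\mathbf y_1,\dots,\mathbf y_k)=\mathbf v\mathbf C$ for some $\mathbf v$. Then $\mathbf w\mathbf P=\mathbf v$.

Fix $\mathbf d\in\mathcal K$. Every address opened in table $j$ lies in $(\mathbf d+U_{\mathcal K})\mathbf C_j$, so $\mathbf y_j\in(\varepsilon\mathbf d+U_{\mathcal K})\mathbf C_j$. Hence $\mathbf v+\varepsilon\mathbf d\in\overline{U_{\mathcal K}}$. We obtain $E(\mathcal K)\subseteq\langle\mathcal K\rangle+\overline{U_{\mathcal K}}$. Both summands contain $U_{\mathcal K}$, which gives the bound. $\blacksquare$

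**Case I: general $c$ and $\ell$.** Take $b=c+\lceil T/\kappa\rceil$ and choose the $\mathbf C_j$ independently and uniformly. Fix a subspace $U$ of dimension at most $c-1$, and vectors $\mathbf v_0,\dots,\mathbf v_\ell$ that are independent modulo $U$. Given the action of the $\mathbf C_j$ on $U$, the vectors $\mathbf v_i\mathbf C_j$ are independent and uniform. Therefore
$$\Pr\big[\mathbf v_0,\dots,\mathbf v_\ell\in\overline U\,\big]\le2^{(c-1-b)k(\ell+1)}. \tag{6}$$
For our $b$, this is at most $2^{-k}2^{-(c+\ell)T}$. There are at most $2^{(c+\ell)T}$ choices of $(U,\mathbf v_0,\dots,\mathbf v_\ell)$. Also, since $\kappa\le k$, the matrix $\mathbf C$ has rank below $T$ with probability at most $(2^T-1)2^{-kb}<2^{-k}$.

With probability greater than $1-2^{1-k}$, then, $\mathbf C$ has rank $T$ and $\dim\overline U\le\dim U+\ell$ for all such $U$. Lemma IV.3 gives (3).

**Case II: $(c,\ell)=(1,0)$.** Take $b=\lceil T/k\rceil$ and any $\mathbf C$ of rank $T$. Then $\overline{\{\mathbf 0\}}=\{\mathbf 0\}$, which gives (4).

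**Case III: $(c,\ell)=(2,0)$.** Here $t=\lceil k/2\rceil$. Take $b=\max\{\lceil T/t\rceil,\lceil\log k\rceil\}$. Embed $\mathbb F_2^T$ linearly into the polynomials of degree less than $t$ over $\mathbb F_{2^b}$, and let the $\mathbf C_j$ be the evaluations at $k$ distinct points. Then $\mathbf C$ has rank $T$.

If $U=\{\mathbf 0,\mathbf u\}$ and $\mathbf v\in\overline U$, then $\mathbf v$ agrees with $\mathbf 0$ or $\mathbf u$ at each point. It agrees with one of them at $t$ points, and hence equals it. So $\overline U=U$, which gives (5).

**Example.** For $k=3$, encode $(\mathbf x,\mathbf y)$ as $(\mathbf x,\mathbf y,\mathbf x+\mathbf y)$. Any two symbols determine the vector, so the argument of Case III applies. Lemma IV.3, with $\mathbf H_j=\mathbf I_{T/2}$ and $\mathbf N_3=\mathbf 0$, yields the scheme (1).

## V. Schemes for a Given Set of Clients

When $n$ is much smaller than $2^T$, the server can fit the scheme to $\mathcal D$. Such a scheme may itself reveal something about $\mathcal D$, that is, about the linear relations among the rows of $\mathbf G$. In this section we therefore regard $\mathcal D$ as public and $\mathbf A$ as the secret. By the second paragraph of the proof of Proposition III.1, $(c,0)$-privacy ensures that the law of a coalition's rows depends on $\mathbf A$ only through its own vectors $\mathbf g_i$.

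**Theorem V.1.** Fix $k\ge c\ge2$, and put $k^*=k-(c-1)\lfloor k/c\rfloor$. Every instance with $n$ clients satisfies
$$T_k^{c,0}(\mathcal D)\le\min\left\{n,\ k2^{c+2}\,(2^Tn^{c-1})^{1/k}\right\}. \tag{7}$$
If $T$ is large enough in terms of $k$, and $T\le n<2^T$, then all but a fraction of at most $2^{2-n}$ of the instances with $n$ clients satisfy
$$T_k^{c,0}(\mathcal D)\ge T^{-(2c+6)}\min\left\{n,\ (2^Tn^{c-1})^{1/k},\ 2^{T/k^*}\right\}. \tag{8}$$

**Proof:** Appendix B proves (8). For (7), giving each client her own row is private and has length $n$.

For the other term, choose the $\mathbf C_j$ uniformly with $b=c+\lceil(T+(c-1)\log n)/k\rceil$. Call a nonempty coalition of at most $c$ clients *bad* if $\overline{U_{\mathcal K}}\ne U_{\mathcal K}$. By (6) with $\ell=0$, the expected number of bad coalitions is at most
$$n^c\,2^T\,2^{(c-1-b)k}\le2^{-k}n .$$
Fix a choice with at most this many. Some singleton is not bad, so $\mathbf C$ has rank $T$. Remove one client from each bad coalition. Lemma IV.3 serves the remaining clients privately with at most $k2^{c+1}(2^Tn^{c-1})^{1/k}$ rows.

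Repeat this for the removed clients, and stack the resulting schemes with $\mathbf Q$ block diagonal. The exposed space of a coalition is the sum of the exposed spaces of its parts, so privacy is preserved. In each round the number of clients falls by a factor of at least $2^k$, and the bound on the length falls by a factor of at least $2^{c-1}\ge2$. Summing gives (7). $\blacksquare$

**Corollary V.2.** Under the assumptions of (8), and for the same instances, $T_k^{c,0}(\mathcal D)$ equals the following, up to a factor polynomial in $T$:

- $\min\{n,(2^Tn^{c-1})^{1/k}\}$, if $c$ divides $k$, or more generally if $\log n\le T\lfloor k/c\rfloor/k^*$;
- $\min\{n,(2^Tn)^{1/k},2^{T/\lceil k/2\rceil}\}$, if $c=2$.

**Proof:** The condition on $\log n$ says that the second term in (8) is at most the third. It always holds if $c$ divides $k$, since then $k^*=k/c$. If $c=2$, then $k^*=\lceil k/2\rceil$, and (5) attains the third term. $\blacksquare$

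For every fixed $k>c\ge2$, Theorem V.1 also locates the point at which sharing rows starts to pay. If $n\le2^{T/(k-c+1)}$, almost every instance needs at least $n/T^{2c+6}$ transmissions. If $n\ge2^{\alpha T}$ for a fixed $\alpha>1/(k-c+1)$, every instance needs only $n^{1-\Omega(1)}$.

**Example.** Let $c=2$, $k=4$ and $n=2^{T/2}$. The scheme of [1] has length $O(2^{T/4})$, and the converse (2) is also of order $2^{T/4}$. Yet privacy against pairs costs $2^{3T/8+O(\log T)}$ for almost every instance.

## VI. Related Work

The closest work is [1], from which we take the model and the use of maximal leakage. It treats one curious client and unmasked rows. Haviv and Langberg [4] and Natarajan, Krishnan, Lalitha and Dau [5] study the trade-off between locality and rate, without a constraint on what coalitions learn. Secure and private index coding [6], [7] protect the contents of the messages, whereas the secret here is the code. Chandar, Tchamkerten and Vatedka [8] study compression in which source symbols can be read privately. Our queries instead form a linearly dependent family that may be much larger than the encoding.

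The cancelling masks $\mathbf o_j$ are the standard protocol for a sum in the model of Feige, Kilian and Naor [9], so (4) is a direct combination of that protocol with [1]. Our privacy requirement resembles bounded-collusion functional encryption, where Gorbunov, Vaikuntanathan and Wee [10] combine secret sharing with cover-free sets. Hajiabadi, Langrehr, O'Neill and Wang [11] prove a black-box impossibility result for inner-product functional encryption. These works do not seek the optimal length for a prescribed number of opened rows.

Several of our tools are borrowed. The condition on $\overline U$ is a variant of the subspace designs of Guruswami and Xing [12]. Case III uses the usual argument that codes of large distance are frameproof [13]. For $\ell=0$, the bound (2) is essentially the bound of Erdős, Frankl and Füredi on cover-free families [14]. For $\ell>0$ it is related to Singleton-type bounds for list recovery [15], but here the lists must be supplied by $c$ actual clients. The configuration we use for this is modelled on the balanced trees of Bukh and Conlon [16]. Appendix B uses the conditioning method of Raghavendra and Tan [17] and an inequality of Marton [18].

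## VII. Conclusion

With masks, the number of rows that a client opens no longer dictates how much she learns. The cost of collusion appears in the exponent of the length, which we determined for universal schemes in the cases of Corollary IV.2 and for fitted schemes in those of Corollary V.2. The gap between $\kappa$ and $\lceil\kappa\rceil$ for small $k$ remains open in general. We have not optimized the dependence on $c$, and the schemes behind (3) and (7) are randomized rather than explicit.

## Appendix A: Proof of Theorem IV.1, Equation (2)

Consider a $(c,\ell)$-private scheme of length $s$. Using $k$ dummy rows, pad the set of rows opened by each client to exactly $k$ elements, and call the result her *access set*. We show that
$$n\le2^{c+\ell}\binom{s+k}{t}. \tag{9}$$
The rows of $\mathbf P$ span $\mathbb F_2^T$, so $s\ge T\ge k$. Hence $\binom{s+k}{t}\le(2es/t)^t$, and (9) implies (2).

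Suppose that (9) fails. As long as some $t$-set lies in the access sets of at least one but fewer than $2^{c+\ell}$ remaining clients, delete those clients. Each $t$-set is used at most once, so some clients survive. A span of at most $c+\ell$ vectors has fewer than $2^{c+\ell}$ nonzero elements. The survivors therefore have the following property.

$(\ast)$ Given a $t$-subset of a survivor's access set, and at most $c+\ell$ vectors, there is a survivor outside the span of these vectors whose access set contains the subset.

Put $\sigma=k-t\ge0$. We build independent survivors $\mathbf v_0,\dots,\mathbf v_\ell$ and a sequence of $k+\ell\sigma$ rows, such that positions $h\sigma+1,\dots,h\sigma+k$ list the access set of $\mathbf v_h$. Call these positions *window $h$*. Start with any survivor $\mathbf v_0$. Given window $h-1$, apply $(\ast)$ to its last $t$ entries to obtain $\mathbf v_h\notin\langle\mathbf v_0,\dots,\mathbf v_{h-1}\rangle$. Append the other $\sigma$ elements of her access set.

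Since $t(c+\ell)\ge k(\ell+1)$, the sequence has length at most $ct$. Cover it with $c$ runs of $t$ consecutive positions, allowing overlaps. A run $u+1,\dots,u+t$ has $0\le u\le(\ell+1)\sigma$. Thus $h\sigma\le u\le(h+1)\sigma$ for some $0\le h\le\ell$, and the run lies inside window $h$.

For each run in turn, use $(\ast)$ to choose a survivor whose access set contains the run and who lies outside the span of all clients chosen so far. These $c$ clients form a coalition $\mathcal K$ that opens every row opened by $\mathbf v_0,\dots,\mathbf v_\ell$. Hence $\dim E(\mathcal K)\ge c+\ell+1$, a contradiction. $\blacksquare$

The proof of (9) uses only the access sets. It thus applies also to nonlinear encodings with fixed access sets, provided that no $c$ clients may be able to decode for $\ell+1$ further clients who are independent modulo their span.

## Appendix B: Proof of Theorem V.1, Equation (8)

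We first show that independently sampled clients contain many coalitions that violate privacy. We then show that, in a short scheme for a random instance, a small batch of clients is nearly independent after conditioning.

### A. Independent clients

A *word* is an element of $\{0,\dots,q-1\}^k$. Divide its positions into $c$ fixed *blocks*, each of size at least $\lfloor k/c\rfloor$. For $I\subseteq[c]$, let $x^I$ be the restriction of a word $x$ to the blocks in $I$. Let $\Omega$ be a set of words with a labelling $\phi:\Omega\to\mathbb F_2^T\setminus\{\mathbf 0\}$.

Given $X=(x_1,\dots,x_M)\in\Omega^M$, call a set $K\subseteq[M]$ of at most $c$ indices *violating* if some $y\in\Omega$ satisfies both of the following:

- each block of $y$ equals the corresponding block of some $x_j$ with $j\in K$;
- $\phi(y)\notin\langle\phi(x_j):j\in K\rangle$.

Let $\nu(X)$ be the largest number of pairwise disjoint violating sets.

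**Lemma B.1.** Let $\mu$ be a distribution on $\Omega$ under which $H(\phi(x))\ge T-15$. Suppose that
$$1\le M\le q^{\lfloor k/c\rfloor}\qquad\text{and}\qquad q^k\le2^{T-5c-18}M^{c-1}. \tag{10}$$
If $X\sim\mu^M$, then $\mathbb E\,\nu(X)\ge M/(c^24^{c^2}T^{c+1})$.

**Proof:** *Step 1: reassembling the blocks.* Let $\Sigma$ record, for each block, the multiset of its $M$ values in $X$. A block has $S\ge M$ possible values, and hence at most $\binom{S+M-1}{M}\le(8S/M)^M$ possible multisets. By (10),
$$H(\Sigma)\le M(3c+k\log q-c\log M)\le M(T-2c-18-\log M).$$
Let $Y=(y_1,\dots,y_M)$ be a conditionally independent copy of $X$ given $\Sigma$. Then $Y\sim\mu^M$, and
$$H\big(\phi(y_1),\dots,\phi(y_M)\mid X\big)\ge M(T-15)-H(\Sigma)\ge M(\log M+2c+3). \tag{11}$$

*Step 2: many reassembled words have new labels.* Put $\delta=2^{-c}/T$. Call a restriction $z$ to the blocks $I$ *poor* if some set $\mathcal F(I,z)$ of at most $2^c$ vectors satisfies
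$$\Pr_{x\sim\mu}\big[\phi(x)\in\mathcal F(I,z)\mid x^I=z\big]\ge1-\delta .$$
Fix one such set for each poor restriction, and call the other restrictions *rich*. Let $\mathcal F(X)$ be the union of the sets $\mathcal F(I,x_j^I)$ over all poor $x_j^I$. It has at most $4^cM$ elements.

Let $Z$ count the indices $i$ with $\phi(y_i)\notin\mathcal F(X)$. Describe each label by whether it lies in $\mathcal F(X)$, and then by its position there or its full value. This bounds the entropy in (11) by $M(1+2c+\log M)+T\,\mathbb EZ$. Hence $\mathbb EZ\ge2M/T$.

Call $i$ *exceptional* if some $y_i^I$ is poor and $\phi(y_i)\notin\mathcal F(I,y_i^I)$. This has probability at most $2^c\delta=1/T$. Call $i$ *good* if it is not exceptional and $\phi(y_i)\notin\mathcal F(X)$. The expected number of good indices is at least $M/T$. If $i$ is good and $y_i^I=x_j^I$, then this restriction is rich, since otherwise $\phi(y_i)\in\mathcal F(I,x_j^I)\subseteq\mathcal F(X)$.

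*Step 3: disjoint coalitions.* The sequences $X$ and $Y$ have the same multisets of blocks. Choose permutations $\tau_1,\dots,\tau_c$ of $[M]$ such that block $h$ of $y_i$ equals block $h$ of $x_{\tau_h(i)}$. Put
$$K_i=\{\tau_h(i):h\in[c]\},\qquad I_{ij}=\{h:\tau_h(i)=j\}.$$
Each index lies in at most $c$ of the sets $K_i$, so each $K_i$ meets at most $c(c-1)$ others. Greedily select at least a fraction $1/c^2$ of the good indices so that their sets $K_i$ are pairwise disjoint.

*Step 4: resampling.* For each $j$, choose a uniform subset $J_j\subseteq[c]$, independently of everything else. Then draw the words $x'_j$ independently, each from $\mu$ conditioned on agreeing with $x_j$ on the blocks $J_j$. The new sequence $X'$ again has law $\mu^M$.

Condition on $X$ and $Y$, and take a selected $i$. With probability at least $2^{-c^2}$, we have $J_j=I_{ij}$ for all $j\in K_i$. In that event the words $x'_j$, $j\in K_i$, still supply all blocks of $y_i$, and each is drawn given a rich restriction.

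Reveal these words one at a time. The span of $\phi(y_i)$ and the labels already revealed has at most $2^c$ elements, so the next label avoids it with probability at least $\delta$. With probability at least $\delta^c$, all these labels together with $\phi(y_i)$ are linearly independent, and then $K_i$ is violating for $X'$. Therefore
$$\mathbb E\,\nu(X')\ge\frac{M}{c^2T}\,2^{-c^2}\delta^c=\frac{M}{c^24^{c^2}T^{c+1}}.\qquad\blacksquare$$

### B. Random instances

We use Marton's inequality [18] in the following form. For a finite set $\Omega$ and distributions $\mu$ on $\Omega$ and $\lambda$ on $\Omega^M$, there is a coupling of $\lambda$ and $\mu^M$ whose expected Hamming distance is at most $\sqrt{M\cdot\mathrm{KL}(\lambda\,\|\,\mu^M)}$.

Let $s$ be the integer part of the right side of (8). We may assume $s\ge1$, so $n\ge T^{2c+6}$. We show that less than a fraction $2^{-n}$ of all $n$-subsets of $\mathbb F_2^T\setminus\{\mathbf 0\}$ have a $(c,0)$-private scheme of length at most $s$. This suffices, because a random $n$-subset spans with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Suppose, to the contrary, that the fraction is at least $2^{-n}$.

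*Step 1: parameters.* Put
$$q=s+1\le2s,\qquad\rho=T^{2c+4},\qquad M=\min\left\{\left\lfloor\frac{n}{kT\rho}\right\rfloor,\ q^{\lfloor k/c\rfloor}\right\}\ge1 .$$
Then (10) holds for large $T$. Indeed, if $M=q^{\lfloor k/c\rfloor}$, its second inequality reads $q^{k^*}\le2^{T-5c-18}$, which follows from the third term of (8). Otherwise $n\le2kT^{2c+5}M$, and the second term of (8) gives
$$q^k\le2^kT^{-(2c+6)k}\,(2kT^{2c+5})^{c-1}\,2^TM^{c-1}=o(2^TM^{c-1}).$$

*Step 2: a short description of the scheme.* For each set that has a scheme, fix one and pad it to $s$ rows. We may assume that $\mathbf Q$ has $ckT$ columns. To see this, multiply $\mathbf Q$ on the right by a uniformly random matrix with $ckT$ columns. There are at most $q^{ck}<2^{ckT}$ vectors $\mathbf w$ of weight at most $ck$. So some choice sends none of the nonzero products $\mathbf w\mathbf Q$ to zero, and it preserves the exposed space of every coalition of at most $c$ clients. The pair $\Lambda=(\mathbf P,\mathbf Q)$ is now described by $s(ck+1)T\le n$ bits.

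For a word $x$, let $\mathbf w(x)\in\mathbb F_2^s$ be the sum of the unit vectors indexed by its nonzero entries. Define
$$\phi(x)=\mathbf w(x)\mathbf P,\qquad\Omega=\{x:\ \mathbf w(x)\mathbf Q=\mathbf 0,\ \phi(x)\ne\mathbf 0\}.$$
Both depend only on $\Lambda$. Represent each client by the word that lists her opened rows, padded with zeros. This word lies in $\Omega$, and its label is her decoding vector. By privacy, every sequence of client words has $\nu=0$.

Choose one of these sets uniformly and order it at random as $\mathbf d_1,\dots,\mathbf d_n$. The corresponding words $x_1,\dots,x_n$ are exchangeable given $\Lambda$. Since $n!\binom{2^T-1}{n}\ge((2^T-1)/e)^n\ge2^{n(T-2)}$, we have
$$H(\mathbf d_1,\dots,\mathbf d_n)\ge n(T-3).$$

*Step 3: conditioning.* The numbers $h_j=H(x_{j+1}\mid\Lambda,x_1,\dots,x_j)$ lie in $[0,kT]$, and by exchangeability they are nonincreasing. Hence some $j\in\{0,M,\dots,(\rho-1)M\}$ has $h_j-h_{j+M}\le kT/\rho$.

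Put $\Pi=(\Lambda,x_1,\dots,x_j)$. Given $\Pi$, let $\mu$ be the law of $x_{j+1}$ and $\lambda$ the law of $(x_{j+1},\dots,x_{j+M})$. All marginals of $\lambda$ equal $\mu$, so
$$\mathbb E_\Pi\,\mathrm{KL}(\lambda\,\|\,\mu^M)=\sum_{i=0}^{M-1}(h_j-h_{j+i})\le\frac{MkT}{\rho}.$$
Also $H(\Pi)\le n+jkT\le2n$, and therefore
$$nH(\mathbf d_{j+1}\mid\Pi)\ge H(\mathbf d_1,\dots,\mathbf d_n\mid\Pi)\ge n(T-5).$$
Apply Markov's inequality to the divergence and to the nonnegative quantity $T-H_\mu(\phi(x))$. Each exceeds three times the bound on its mean with probability at most $1/3$. So for some value of $\Pi$,
$$H_\mu(\phi(x))\ge T-15\qquad\text{and}\qquad\mathrm{KL}(\lambda\,\|\,\mu^M)\le\frac{3MkT}{\rho}.$$

*Step 4: the contradiction.* Fix this value of $\Pi$. By Marton's inequality, we can couple $X\sim\mu^M$ with $\widetilde X\sim\lambda$ so that they differ on average in at most $\sqrt{3k}\,M\,T^{-c-3/2}$ positions. Since $\nu(\widetilde X)=0$, every violating set of $X$ contains such a position. Thus
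$$\mathbb E\,\nu(X)\le\sqrt{3k}\,M\,T^{-c-3/2}.$$
For large $T$ this contradicts Lemma B.1. $\blacksquare$
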